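\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\one}{\mathbf{1}}
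\newcommand{\dist}{\mathrm{dist}}

\title{A characterisation of differentially private posterior sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when an algorithm that is $(\eps,\delta)$-differentially private on all datasets can reproduce the exact Bayesian posterior on data generated by the model. The results hold for every prior and every dominated model of $n$ i.i.d.\ records, with universal constants. They involve a Lindeberg-type loss, which keeps only the part of the Hellinger distance where the likelihood ratio leaves $[e^{-\eps},e^{\eps}]$. We first prove that private posterior sampling is equivalent to private estimation in this loss. The two optimal errors agree up to constant factors, a constant rescaling of $\eps$ and an additive $O(n\delta)$. We then remove privacy from the criterion. The posterior can be sampled privately if typical datasets that share all but $O(\eps^{-1}\log(1/\delta))$ records come from parameters that are close in the loss. When the error has to be negligible, this condition is also necessary. No dimension, volume or entropy enters. As applications we obtain the thresholds (i) $n\eps^2\to\infty$ in regular parametric models, and (ii) $n\eps^2\asymp d\log d$ for a Gaussian mean in high dimension $d$, where the upper bound holds for every prior.
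\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{dmns} requires a randomised output, and Bayesian inference comes with a natural one: a draw from the posterior. A large literature asks when this draw is private. Positive answers need conditions that hold for all datasets, such as a bounded log-likelihood, or a bounded score together with a strongly log-concave prior \citep{wang,dimitrakakis,geumlek,zhou}. To reach a prescribed privacy level, or to treat other models, one changes the target. The likelihood can be tempered, at a cost in statistical efficiency \citep{wang,foulds}, or replaced by a bounded loss \citep{jewson}. The model can also be contaminated, which gives privacy with high probability over the dataset \citep{hu}.

\citet{bjrd} showed that Markov chain Monte Carlo (MCMC) cannot avoid this difficulty. By their Proposition~3.4, if the posterior is not private, then a private algorithm is far from it on some dataset. They conclude that the target has to be designed with privacy in mind. Their result leaves open what such a design must cost, since the offending datasets may be ones that the model almost never produces. We therefore ask: \emph{for which models is there an algorithm that is private on every dataset, and whose output is close in law to the exact posterior on typical datasets?} To our knowledge, no general necessary and sufficient condition has been given.

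Several general methods turn good behaviour on typical data into worst-case privacy. The extension theorem of \citet{borgs} needs an algorithm that already satisfies pure DP between all pairs of typical datasets. Robust estimators can be made private \citep{dworklei,hopkins,asi}, but in high dimension the known conversions pay for the dimension or for a volume ratio. Recently, \citet{afzali} proved that every class of distributions that is learnable in total variation is privately learnable. These conversions return an estimate near the truth. Posterior sampling asks for more, because the whole law of the output given the data is prescribed.

\paragraph{Contributions of this work}
Our answer has two parts. Both rest on the loss
\[
\ell_\eps(p,q)=\min\Big\{1,\ n\int_{\{|\log (p/q)|>\eps\}}(\sqrt p-\sqrt q)^2\Big\}
\]
between two densities for a single record.

In Section~\ref{sec:est} we prove that \emph{private posterior sampling is equivalent to private estimation in the loss $\ell_\eps$}, for both pure and approximate DP. Any private algorithm that is close to the posterior has a small loss (Theorem~\ref{thm:nec}). Conversely, any private estimator with a small loss yields an explicit private target for MCMC that is close to the posterior (Theorem~\ref{thm:suf}). The estimator can be much cruder than a posterior draw, because a uniform multiplicative error $e^{\pm\eps}$ in the density costs nothing.

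In Section~\ref{sec:mod} we obtain \emph{a criterion that involves the model alone}. It measures how far apart two parameters can be when their typical datasets differ in at most $K$ records. Theorem~\ref{thm:mod} bounds the optimal sampling error by this quantity from both sides. The upper bound needs only $K\asymp\eps^{-1}\log(1/\delta)$, however large the parameter space is. As a consequence, it suffices to compare two posterior draws given a subsample (Corollary~\ref{cor:draws}). Moreover, average-case privacy of a posterior can be upgraded to worst-case privacy (Corollary~\ref{cor:avg}). Section~\ref{sec:app} applies the theory to parametric, high-dimensional and nonparametric models.

\section{Preliminaries}\label{sec:prelim}

Let $\Theta$ and $\Y$ be Polish spaces and let $\lambda$ be a prior on $\Theta$. Let $(p_\theta)_{\theta\in\Theta}$ be a jointly measurable family of probability densities with respect to a $\sigma$-finite measure on $\Y$, which we omit from integrals. For a dataset $\D=(y_1,\dots,y_n)$ the posterior is
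\[
\pi_\D(\dd\theta)=\frac{L_\D(\theta)}{Z_\D}\lambda(\dd\theta),\qquad L_\D(\theta)=\prod_{i=1}^np_\theta(y_i),\qquad Z_\D=\int L_\D\,\dd\lambda .
\]
Under $\PP$ and $\E$, the parameter $\theta$ is drawn from $\lambda$ and the records are i.i.d.\ from $p_\theta$. We call $(\theta,\D)$ a \emph{copy of the model}. The number of positions in which $\D$ and $\D'$ differ is $\dist(\D,\D')$.

\begin{definition}
A randomised algorithm $\A$, with output law $P_{\A(\D)}$, is $(\eps,\delta)$-DP if
\[
P_{\A(\D)}(\sB)\le e^\eps P_{\A(\D')}(\sB)+\delta
\]
for all measurable $\sB$ and all $\D,\D'\in\Y^n$ with $\dist(\D,\D')\le1$.
\end{definition}

We use two standard facts \citep{dworkroth}. Privacy parameters add up under adaptive composition. If $\dist(\D,\D')=j$, then $P_{\A(\D)}(\sB)\le e^{j\eps}(P_{\A(\D')}(\sB)+j\delta)$; this is group privacy.

The affinity of two laws is $\rho(P,Q)=\int\sqrt{\dd P\,\dd Q}$, and their Hellinger distance is given by $h^2=1-\rho$. It satisfies $h^2\le\|P-Q\|_{\mathrm{TV}}\le\sqrt2\,h$. Our object of study is the \emph{optimal sampling error}
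\[
\sH(\eps,\delta)=\inf\big\{\E\,h^2(\pi_\D,P_{\A(\D)}):\ \A\text{ is }(\eps,\delta)\text{-DP}\big\}.
\]
Only the accuracy is averaged over the model. Privacy is required for all datasets, whether or not the model is correct.

\begin{definition}[Lindeberg loss]
For probability densities $p,q$ on $\Y$, let
\begin{gather*}
\sO_\eps(p,q)=\{p>e^\eps q\}\cup\{q>e^\eps p\},\\
\Lambda_\eps(p,q)=\int_{\sO_\eps(p,q)}(\sqrt p-\sqrt q)^2,\qquad \ell_\eps(p,q)=\min\{1,n\Lambda_\eps(p,q)\}.
\end{gather*}
\end{definition}

The name refers to the fact that $n\Lambda_\eps\to0$ is a Lindeberg condition on the likelihood ratios of the $n$ records. In the arguments of such quantities we write $\theta$ for $p_\theta$.

A \emph{density estimator} is a randomised algorithm whose output $U$, in some Polish space, indexes a jointly measurable family of probability densities. We write $\hat p$ for the density indexed by $U$. It need not belong to the model. The \emph{optimal estimation error} is
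\[
\sR(\eps,\delta)=\inf\big\{\E\,\ell_\eps(p_\theta,\hat p):\ \hat p\text{ is an }(\eps,\delta)\text{-DP density estimator}\big\}.
\]
Throughout, $C$ is a positive universal constant whose value may change from line to line.

\section{From private estimation to private sampling}\label{sec:est}

This section shows that $\sH$ and $\sR$ control each other.

\subsection{A private sampler has a small Lindeberg loss}

\begin{theorem}\label{thm:nec}
Let $\eps\in(0,1]$ and $\delta\ge0$. Every $(\eps,\delta)$-DP algorithm $\A$ with values in $\Theta$ satisfies
\[
\E\,\ell_{4\eps}(\theta,\A(\D))\le200\,\big(\E\,h^2(\pi_\D,P_{\A(\D)})+2n\delta\big).
\]
\end{theorem}
\begin{proof}
Given $\theta$ and the private output, each record has a conditional density that is essentially within a factor $e^{\pm\eps}$ of $p_\theta$. A posterior draw is exchangeable with $\theta$, so the same must hold around $p_{\A(\D)}$. The two descriptions are compatible only if the loss is small. The full argument is in Appendix~\ref{app:nec}.
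\end{proof}

\subsection{Censoring the likelihood around a pilot estimate}

For the converse we modify a likelihood ratio so that it ignores its outliers. Fix $\eps$. For densities $p,q$, put $\sO=\sO_\eps(p,q)$ and $\Delta=\int_\sO(q-p)$. With the convention $0/0=1$, define
\[
c_{p,q}(y)=\begin{cases}e^{\Delta}\,q(y)/p(y),&y\notin\sO,\\ e^{\Delta},&y\in\sO,\end{cases}
\qquad\qquad\Gamma_\D(p,q)=\prod_{i=1}^nc_{p,q}(y_i).
\]
The factor $e^\Delta$ cancels the first-order bias caused by censoring. We have $|\log c_{p,q}|\le1+\eps$, and
\begin{equation}\label{eq:gamma}
\Gamma_\D(p,q)\,\Gamma_\D(q,p)=1,\qquad\Gamma_\D(p,q)\le e^{2\eps}\,\Gamma_{\D'}(p,q)\quad\text{if }\dist(\D,\D')\le1 .
\end{equation}
Truncated likelihood ratios go back to \citet{huber}, and \citet{ckmsu} showed that they give optimal private tests between two simple hypotheses. Truncation around a private pilot estimate appears in \citet{smith}.

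Let $t\in(0,1/2]$ be a small universal constant, which is fixed in the proofs. For a density $r$, the \emph{censored posterior} is
\begin{equation}\label{eq:censored}
\pi^r_\D(\dd\vartheta)\propto\one_{\sN(r)}(\vartheta)\,\Gamma_\D(r,p_\vartheta)\,\lambda(\dd\vartheta),\qquad\sN(r)=\{\vartheta:\ n\Lambda_\eps(r,p_\vartheta)\le t\}.
\end{equation}
We set $\pi_\D^r=\lambda$ if $\lambda(\sN(r))=0$. By \eqref{eq:gamma}, a draw from $\pi^r_\D$ is $(4\eps,0)$-DP for every fixed $r$.

\begin{theorem}\label{thm:suf}
Let $\eps\in(0,1]$ and $\delta\ge0$, and let $\hat p$ be an $(\eps,\delta)$-DP density estimator. Releasing $\hat p$ together with a draw from $\pi_\D^{\hat p}$ is $(5\eps,\delta)$-DP, and
\[
\E\,h^2(\pi_\D,\pi_\D^{\hat p})\le C\big(\E\,\ell_\eps(p_\theta,\hat p)+n\delta\big).
\]
\end{theorem}
\begin{proof}
We compare the censored and the true likelihood at two points only: the true parameter and the released draw. Privacy prevents the pilot and the draw from adapting to the outliers in $\D$. For this reason we need neither sample splitting nor a union bound over $\Theta$. The full argument is in Appendix~\ref{app:suf}.
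\end{proof}

Since $h^2$ is convex in each argument, averaging over the pilot gives the first characterisation.

\begin{corollary}\label{cor:equiv}
For every model, prior and $n$, and all $\eps\in(0,1]$ and $\delta\ge0$,
\[
\sR(4\eps,\delta)\le C\big(\sH(\eps,\delta)+n\delta\big),\qquad\sH(5\eps,\delta)\le C\big(\sR(\eps,\delta)+n\delta\big).
\]
\end{corollary}

\begin{remark}[MCMC]
The target \eqref{eq:censored} is known up to normalisation. Evaluating it takes one pass over the data and the two integrals $\Delta$ and $\Lambda_\eps$, which do not involve the records. Suppose a chain reaches total variation distance $\zeta$ from $\pi^r_\D$, uniformly in $r$ and $\D$. By Proposition~3.2 of \citet{bjrd} and composition, the whole procedure is $(5\eps,\delta+(1+e^{4\eps})\zeta)$-DP. Thus, once a pilot is allowed, running MCMC on a private target loses only constants against any other private sampler.
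\end{remark}

\section{Characterising private sampling through the model alone}\label{sec:mod}

Corollary~\ref{cor:equiv} still involves an optimisation over private algorithms. For $\delta>0$ we now replace it by a property of the model.

\subsection{A modulus of identifiability}

\begin{definition}
For an integer $K\ge0$, let
\[
\omega(\eps,K)=\sup\ \E\big[\ell_\eps(\theta,\theta')\,\one\{\dist(\D,\D')\le K\}\big].
\]
The supremum is over all couplings of two copies $(\theta,\D)$ and $(\theta',\D')$ of the model.
\end{definition}

The modulus is small when a typical dataset determines its parameter in the loss $\ell_\eps$ even after an adversary has erased $K$ records. The following is our main result.

\begin{theorem}\label{thm:mod}
For every model, prior and $n$, and all $\eps\in(0,1]$, the following statements hold.
\begin{enumerate}
\item[(i)] For all $\delta\ge0$ and $K\ge0$,
\[
\omega(8\eps,K)\le Ce^{K\eps}\big(\sH(\eps,\delta)+n\delta\big).
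\]
\item[(ii)] For all $\delta\in(0,1)$, with $K_{\eps,\delta}=2\lceil2\eps^{-1}\log(5/\delta)\rceil$,
\[
\sH(6\eps,\delta)\le C\big(\omega(\eps,K_{\eps,\delta})+\delta\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Statement (i) combines Theorem~\ref{thm:nec} with group privacy. For (ii) we have no private pilot, so each candidate $\vartheta$ serves as its own pilot. The posterior density at $\vartheta$ is the reciprocal of $\int L_\D(\vartheta')/L_\D(\vartheta)\,\lambda(\dd\vartheta')$. We replace it by
\begin{equation}\label{eq:w}
w_\D(\vartheta)=\Big(\int_{\sN(\vartheta)}\Gamma_\D(\vartheta,\vartheta')\,\lambda(\dd\vartheta')\Big)^{-1},
\end{equation}
with $w_\D(\vartheta)=0$ if $\lambda(\sN(\vartheta))=0$. The first identity in \eqref{eq:gamma} forces $w_\D$ to have mass at most one on any set of mutually close parameters, for every dataset. A small modulus provides such a set, together with a cutoff that varies slowly with $\D$. The cutoff then costs $e^{-\Omega(\eps K)}$ in $\delta$, with no volume factor. The full argument is in Appendices~\ref{app:low} and~\ref{app:up}.
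\end{proof}

When $\delta$ and the error have to be smaller than every power of $n$, the two bounds meet.

\begin{corollary}\label{cor:negl}
Consider any sequence of models and priors indexed by $n$, and let $\eps_n\to0$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is $b>0$ such that $\sH(b\eps_n,n^{-a})=O(n^{-a})$ for every $a>0$.
\item[(b)] There is $b>0$ such that $\omega(b\eps_n,\lceil a\eps_n^{-1}\log n\rceil)=O(n^{-a})$ for every $a>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Assume (a). For every $a'$, Theorem~\ref{thm:mod}(i) with $\delta=n^{-a'}$ gives
\[
\omega(8b\eps_n,\lceil a\eps_n^{-1}\log n\rceil)=O(n^{ab+1-a'}),
\]
and we take $a'$ large. Assume (b). We have $K_{b\eps_n,n^{-a}}=O(\eps_n^{-1}\log n)$, and $\omega$ is nondecreasing in $K$. Hence Theorem~\ref{thm:mod}(ii) gives (a) with $6b$ in place of $b$.
\end{proof}

\subsection{Criteria in terms of the posterior}

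Any estimator that works on a subsample, private or not, bounds the modulus. Write $\D_m=(y_1,\dots,y_m)$. The loss $\ell_\eps$ keeps its factor $n$ in what follows.

\begin{proposition}\label{prop:blocks}
Let $\eps\in(0,1]$, $K\ge1$ and $m\le n/(2K)$. Every density estimator $\hat p$ based on $\D_m$ satisfies $\omega(2\eps,K)\le C\,\E\,\ell_\eps(p_\theta,\hat p)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:blocks}.
\end{proof}

Let $\tau(\eps,m)=\E\,\ell_\eps(\theta_1,\theta_2)$, where $\theta_1$ and $\theta_2$ are conditionally independent draws from $\pi_{\D_m}$. This number can be estimated by simulation from the model, without access to the sensitive data.

\begin{corollary}[Two posterior draws]\label{cor:draws}
Let $\eps\in(0,1/2]$, $\delta\in(0,1)$ and $m\le n/(2K_{\eps,\delta})$. Then
\[
\tau(8\eps,n)\le C\big(\sH(\eps,\delta)+n\delta\big),\qquad\sH(12\eps,\delta)\le C\big(\tau(\eps,m)+\delta\big).
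\]
\end{corollary}
\begin{proof}
Two posterior draws with the same dataset form a coupling of two copies of the model. Thus $\tau(8\eps,n)\le\omega(8\eps,0)$, and Theorem~\ref{thm:mod}(i) gives the first bound. For the second, use a posterior draw as the estimator in Proposition~\ref{prop:blocks}, and apply Theorem~\ref{thm:mod}(ii) at level $2\eps$.
\end{proof}

The next result assumes only that the posterior is private on average, under the addition of one record drawn from the model.

\begin{corollary}[From average-case to worst-case privacy]\label{cor:avg}
Let $\eps\in(0,1/4]$, $\delta\in(0,1)$ and $m\le n/(2K_{\eps,\delta})$. Put
\[
\gamma=\E\sup_{\sB}\big(\pi_{\D_{m+1}}(\sB)-e^\eps\pi_{\D_m}(\sB)\big)+\E\sup_{\sB}\big(\pi_{\D_m}(\sB)-e^\eps\pi_{\D_{m+1}}(\sB)\big).
\]
Then the posterior given all $n$ records satisfies $\sH(24\eps,\delta)\le C(n\gamma+\delta)$.
\end{corollary}
\begin{proof}
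We use the posterior predictive density as the estimator. See Appendix~\ref{app:blocks}.
\end{proof}

\section{Privacy thresholds in concrete models}\label{sec:app}

We now apply the results of Sections~\ref{sec:est} and~\ref{sec:mod}. None of the upper bounds uses an approximation of the posterior, such as a Bernstein--von Mises theorem.

\subsection{Regular parametric models}

\begin{assumption}\label{ass:reg}
The set $\Theta\subset\R^d$ is compact and $\lambda$ has a Lebesgue density. The map $\theta\mapsto\sqrt{p_\theta}\in L^2$ is continuous and injective. For $\lambda$-almost every $\theta$, the point $\theta$ is interior to $\Theta$, and the model is differentiable in quadratic mean at $\theta$ with nonsingular Fisher information $I_\theta$.
\end{assumption}

\begin{theorem}\label{thm:reg}
Fix a model and a prior satisfying Assumption~\ref{ass:reg}. Let $\eps_n\in(0,1]$, and let $\delta_n\ge0$ satisfy $n\delta_n\to0$. Then $\sH(\eps_n,\delta_n)\to0$ if and only if $n\eps_n^2\to\infty$.
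\end{theorem}
\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}

Regularity cannot be dropped. Let $p_\theta$ be uniform on $[0,\theta]$, with prior density $\theta^{-2}$ on $[1,\infty)$. For two posterior draws, $X=|\log(\theta_1/\theta_2)|$ is exponential with rate $n+1$, and $\Lambda_{8\eps}(\theta_1,\theta_2)\ge1-e^{-X}$. Corollary~\ref{cor:draws} then gives $\sH(\eps,\delta)+n\delta\ge1/C$ for all $n$ and all $\eps\le1/2$.

\subsection{High-dimensional Gaussian means}

\begin{theorem}\label{thm:gauss}
Let $p_\theta=\mathcal N(\theta,I_d)$ and $\eps\in(0,1]$. There is a universal constant $C_0$ such that the following statements hold.
\begin{enumerate}
\item[(i)] Let $\lambda$ be any prior on the vectors with at most $s$ nonzero coordinates, where $1\le s\le d$. Let $0<\delta\le\alpha\le1/2$. If
\[
n\eps^2\ge C_0\big(s\log(ed/s)+\log(1/\delta)\big)\log(n/\alpha),
\]
then $\sH(\eps,\delta)\le C\alpha$.
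\item[(ii)] Let $\lambda=\mathcal N(0,I_d)$, $d\ge2$ and $n\ge d\log d$. If $n\eps^2\le(d\log d)/128$, then $\sH(\eps,\delta)+n\delta\ge1/C$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

With $s=d$, statement (i) covers every prior on $\R^d$, however diffuse or multimodal. Suppose that $n$ and $1/\delta$ are polynomial in $d$ and that $n\delta\to0$. Then (i) and (ii) place the threshold for the Gaussian prior at $n\eps^2\asymp d\log d$, logarithm included.

\subsection{Nonparametric density models}

\begin{proposition}\label{prop:holder}
Let $\beta\in(0,1]$ and $b,M>0$. Suppose every $p_\theta$ is a density on $[0,1]$ with $p_\theta\ge b$ and $|p_\theta(y)-p_\theta(y')|\le M|y-y'|^\beta$. There is $C'=C'(\beta,b,M)$ such that, for every prior and every $n\ge2$,
\[
C'(\log n/n)^{\beta/(2\beta+1)}\le\eps\le1\quad\Longrightarrow\quad\sH(\eps,0)\le C/n .
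\]
\end{proposition}
\begin{proof}
A noisy histogram serves as the pilot. See Appendix~\ref{app:holder}.
\end{proof}

\subsection{Commentary on the bounds}

The dependence on $K$ in Theorem~\ref{thm:mod} is unavoidable. Let $\theta$ be uniform on $\{1,\dots,M\}$, and let each record equal $\theta$ with probability $u$ and $0$ otherwise. Fix $\eps$, set $\delta=n^{-2}$ and $nu=\log(1/\delta)/(8\eps)$, and let $n\to\infty$. Let $S\sim\mathrm{Bin}(n,u)$ be the number of nonzero records. The posterior is the point mass at $\theta$ when $S\ge1$. Distinct parameters have loss one and datasets at distance at least $S$. This distance is attained by shifting $\theta$ cyclically. Hence $\omega(\eps',K)=\PP(S\le K)$ for all $\eps'$ and all $M\ge2$.

First take $M=n^2$. Group privacy, applied from the all-zero dataset, gives
\[
\PP(\A(\D)=\theta\mid S)\le e^{\eps S}(1/M+n\delta)\le2\delta^{1/4}\qquad\text{when }S\le2nu .
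\]
So $\sH(\eps,\delta)\to1$, although $\omega(\eps',\lfloor nu/2\rfloor)\to0$. The order of $K_{\eps,\delta}$ in statement (ii) therefore cannot be reduced.

Now take $M=2$. Output $j$ with probability proportional to $e^{\eps S_j/2}$, where $S_j$ counts the records equal to $j$. This is $(\eps,0)$-DP, and it errs with probability at most $\E e^{-\eps S/2}\le e^{-\eps nu/3}$. Yet $\omega(\eps',\lceil2nu\rceil)\to1$. So statement (i) needs a factor exponential in $K\eps$. The two models have the same modulus, so the modulus cannot decide the question at constant accuracy. In that regime Corollary~\ref{cor:equiv} remains tight.

\section{Conclusions}

A posterior that is not private can often be sampled privately with vanishing error. Up to universal constants, this is possible exactly when the density can be estimated privately in the Lindeberg loss. For negligible error under approximate DP, it is possible exactly when the data identify the parameter in that loss after $O(\eps^{-1}\log(1/\delta))$ erasures.

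The results have three limitations. Accuracy is measured on data from the model, so misspecification affects accuracy, although never privacy. We have not optimised the constants. Finally, the sampler behind Theorem~\ref{thm:mod}(ii) is not claimed to be efficient, and we have not bounded the mixing time of any chain targeting \eqref{eq:censored}.

\appendix

\section{Proofs and auxiliary results for Section~\ref{sec:est}}

We use two elementary inequalities. For probability measures $P,Q$ and a function $0\le F\le1$,
\begin{equation}\label{eq:change}
P(F)\le2Q(F)+4h^2(P,Q).
\end{equation}
This follows from $p\le2q+2(\sqrt p-\sqrt q)^2$. For nonnegative functions $a,b$ with finite positive integrals,
\begin{equation}\label{eq:line}
h^2\Big(\frac a{\int a},\frac b{\int b}\Big)\le\frac{\int(\sqrt a-\sqrt b)^2}{\max\{\int a,\int b\}} .
\end{equation}
Indeed, $h^2\le1-\rho^2$, and $(1-\rho^2)\int b$ is the squared $L^2$ distance from $\sqrt b$ to the line spanned by $\sqrt a$. The same holds with $a$ and $b$ exchanged.

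\subsection{The law of the data given a private output}

We call a law on $\Y^n$ \emph{$\kappa$-regular around $p$} if it has a density $\prod_iu_i(y_i\mid y_{<i})$ in which every $u_i(\cdot\mid y_{<i})$ is a probability density between $e^{-\kappa}p$ and $e^\kappa p$. The following lemma is a version of a known principle \citep{mcgregor,rogers}.

\begin{lemma}\label{lem:cond}
Let $U$ be generated from $(\theta,\D)$ by a kernel that is $(\kappa,\delta)$-DP in $\D$ for each $\theta$. Let $\nu$ be the law of $(\theta,U)$. There is a kernel $Q$, with each $Q_{\theta,U}$ $\kappa$-regular around $p_\theta$, such that the law of $(\theta,U,\D)$ is within total variation distance $2n\delta$ of $\nu\otimes Q$.
\end{lemma}
\begin{proof}
Let $P_\theta$ be the law with density $p_\theta$, and let $J_i$ be the law of $(\theta,U,y_1,\dots,y_i)$. Disintegrate $J_i=J_{i-1}\otimes M_i$. If $U$ is instead computed after replacing $y_i$ by an independent copy, the same vector has law $J_{i-1}\otimes P_\theta$. Privacy therefore gives $\E a_i\le\delta$ and $\E b_i\le\delta$, where
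\[
a_i=(M_i-e^\kappa P_\theta)_+(\Y),\qquad b_i=(e^{-\kappa}P_\theta-M_i)_+(\Y).
\]
Let $v$ be a jointly measurable density of the part of $M_i$ that is absolutely continuous with respect to $P_\theta$. Let $\bar v$ be its truncation to $[e^{-\kappa},e^\kappa]$.

If $P_\theta(\bar v)\le1$, let $\tilde v$ be the convex combination of $\bar v$ and $e^\kappa$ with $P_\theta(\tilde v)=1$. Then $\tilde v\ge\min\{v,e^\kappa\}$, so $\|M_i-\tilde vP_\theta\|_{\mathrm{TV}}\le a_i$. Otherwise combine $\bar v$ with $e^{-\kappa}$. Then $\tilde v\le\max\{v,e^{-\kappa}\}$, and the distance is at most $b_i$.

Put $u_i=\tilde vp_\theta$. Replace $M_i$ by $u_i$ successively for $i=n,\dots,1$. Each replacement changes the joint law by at most $\E(a_i+b_i)\le2\delta$.
\end{proof}

\subsection{Properties of regular laws}

We measure the effect of censoring by
\[
W_\D(p,q)=\prod_{i=1}^n\Big(\frac{q(y_i)}{c_{p,q}(y_i)\,p(y_i)}\Big)^{1/2},
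\]
with $W_\D(p,q)=\infty$ if some $p(y_i)$ vanishes.

\begin{lemma}\label{lem:reg}
Let $\eps\in(0,1]$, and let $p,q$ be probability densities.
\begin{enumerate}
\item[(i)] If $Q$ and $Q'$ are $\eps$-regular around $p$ and $q$ respectively, then $h^2(Q,Q')\ge\ell_{4\eps}(p,q)/25$.
\item[(ii)] If $Q$ is $5\eps$-regular around $p$, there is a law $Q'$ that is $12\eps$-regular around $q$ and satisfies $h^2(Q,Q')\le e^5\ell_\eps(p,q)$.
\item[(iii)] If $Q$ is $12\eps$-regular around $p$ and $n\Lambda_\eps(p,q)\le1$, then $W=W_\D(p,q)$ satisfies
\[
|\E_QW-1|+\E_Q(W-1)^2\le Cn\Lambda_\eps(p,q).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that the conditional densities of two laws on $\Y^n$ have affinity in $[\rho_0,\rho_1]$ for every index and every history. Integrating out $y_n,\dots,y_1$ in turn shows that the two laws have affinity in $[\rho_0^n,\rho_1^n]$. We use this in (i) and (ii).

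(i) Let $u,u'$ be conditional densities of $Q,Q'$. Where $p>e^{4\eps}q$ we have $e^\eps\sqrt q\le(pq)^{1/4}\le(\sqrt p+\sqrt q)/2$, and hence
\[
\sqrt u-\sqrt{u'}\ge e^{-\eps/2}(\sqrt p-e^\eps\sqrt q)\ge\tfrac12e^{-\eps/2}(\sqrt p-\sqrt q).
\]
The set $\{q>e^{4\eps}p\}$ is treated symmetrically, so $h^2(u,u')\ge\Lambda_{4\eps}/(8e)$. Therefore $h^2(Q,Q')\ge1-\exp(-n\Lambda_{4\eps}/(8e))\ge\ell_{4\eps}/25$.

(ii) Write a conditional density of $Q$ as $u=vp$ with $|\log v|\le5\eps$. Let $\bar p$ equal $q$ on $\sO_\eps(p,q)$ and $p$ elsewhere. The function $v\bar p$ lies within a factor $e^{\pm6\eps}$ of $q$, so its normalisation $u'$ lies within $e^{\pm12\eps}$ of $q$. By \eqref{eq:line},
\[
h^2(u,u')\le\int v(\sqrt p-\sqrt{\bar p})^2\le e^5\Lambda_\eps(p,q).
\]
The law $Q'$ with conditional densities $u'$ satisfies $h^2(Q,Q')\le\min\{1,e^5n\Lambda_\eps(p,q)\}$.

(iii) Write $\sO$ and $\Lambda$ for $\sO_\eps(p,q)$ and $\Lambda_\eps(p,q)$. We have $|\Delta|\le1$, and $\Delta^2\le4\Lambda$ by Cauchy--Schwarz. Each factor of $W$ equals $X=e^{-\Delta/2}(1+\xi)$, where $\xi=(\sqrt{q/p}-1)\one_\sO$. On $\sO$ we have
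\begin{equation}\label{eq:out}
(1-e^{-\eps/2})\sqrt p\le|\sqrt q-\sqrt p| .
\end{equation}
For a conditional density $u$ of $Q$, this gives
\[
\int|u-p|\,|\xi|\le(e^{12\eps}-1)\int_\sO\sqrt p\,|\sqrt q-\sqrt p|\le\frac{e^{12\eps}-1}{1-e^{-\eps/2}}\,\Lambda\le C\Lambda .
\]
Moreover,
\[
\int p\,\xi=\int_\sO(\sqrt{pq}-p)=\frac{\Delta-\Lambda}2,\qquad\int u\,\xi^2\le e^{12}\Lambda .
\]
Since $|e^{-\Delta/2}(1+\Delta/2)-1|\le C\Delta^2$, we obtain $|\int uX-1|\le C\Lambda$ and $\int u(X-1)^2\le C\Lambda$. In particular, $\int uX^2\le1+C\Lambda$. Successive conditioning yields
\[
1-Cn\Lambda\le\E_QW\le e^{Cn\Lambda},\qquad\E_QW^2\le e^{Cn\Lambda}.
\]
The claim follows because $n\Lambda\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nec}}\label{app:nec}

Put $H=\E\,h^2(\pi_\D,P_{\A(\D)})$. Let $J$ be the law of $(\theta,\A(\D),\D)$. Let $J_0$ be the law obtained when $\A(\D)$ is replaced by a fresh posterior draw. Under both laws, the first coordinate has law $\pi_\D$ given $\D$ and is conditionally independent of the second. Hence $h^2(J,J_0)=H$.

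Lemma~\ref{lem:cond} gives a law $\tilde J=\nu\otimes Q$ with $h^2(J,\tilde J)\le2n\delta$. Let a star denote the exchange of the first two coordinates. Since $J_0^*=J_0$, the triangle inequality gives
\[
h^2(\tilde J,\tilde J^*)\le4h^2(\tilde J,J_0)\le8(H+2n\delta).
\]
On the other hand, $Q_{\vartheta,\vartheta'}$ is $\eps$-regular around $p_\vartheta$, and $Q_{\vartheta',\vartheta}$ is $\eps$-regular around $p_{\vartheta'}$. By Lemma~\ref{lem:reg}(i) and the symmetry of the loss,
\begin{align*}
\rho(\tilde J,\tilde J^*)&=\int\rho(Q_{\vartheta,\vartheta'},Q_{\vartheta',\vartheta})\sqrt{\dd\nu\,\dd\nu^*}\\
&\le\int\Big(1-\frac{\ell_{4\eps}(\vartheta,\vartheta')}{25}\Big)\frac{\dd\nu+\dd\nu^*}2=1-\frac{\E\,\ell_{4\eps}(\theta,\A(\D))}{25}.
\end{align*}
The two displays together prove the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:suf}}\label{app:suf}

Privacy follows by composition. Let $\tilde\theta\sim\pi_\D^{\hat p}$ be the released draw. Put $R=\E\,\ell_\eps(p_\theta,\hat p)$, $H=\E\,h^2(\pi_\D,\pi_\D^{\hat p})$ and $\sN=\sN(\hat p)$. Define
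\[
g(\vartheta)=n\Lambda_\eps(\hat p,p_\vartheta)\one_\sN(\vartheta),\qquad F(\vartheta)=\min\{1,(W_\D(\hat p,p_\vartheta)-1)^2\}\one_\sN(\vartheta).
\]

\emph{Step 1: reduction to two points.} We claim that, almost surely,
\begin{equation}\label{eq:two}
h^2(\pi_\D,\pi_\D^{\hat p})\le\pi_\D(\sN^c)+\pi_\D(F)+\pi_\D^{\hat p}(F).
\end{equation}
If $\lambda(\sN)=0$ or $\prod_i\hat p(y_i)=0$, the first two terms already sum to one. Otherwise the two laws have $\lambda$-densities proportional to
\[
b(\vartheta)=L_\D(\vartheta)\qquad\text{and}\qquad a(\vartheta)=\one_\sN(\vartheta)\,\Gamma_\D(\hat p,p_\vartheta)\prod_i\hat p(y_i).
\]
On $\sN$ we have $\sqrt{b/a}=W_\D(\hat p,p_\vartheta)$, so $(\sqrt a-\sqrt b)^2\le\max\{a,b\}F$. Off $\sN$ we have $(\sqrt a-\sqrt b)^2=b$. Now \eqref{eq:line} gives \eqref{eq:two}.

Given $\D$ and the pilot, $\theta$ has law $\pi_\D$. Also $\PP(\theta\notin\sN)\le R/t$ by Markov's inequality. Taking expectations in \eqref{eq:two} gives
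\begin{equation}\label{eq:H1}
H\le R/t+\E F(\theta)+\E F(\tilde\theta).
\end{equation}

\emph{Step 2: censoring has little effect at these points.} Apply Lemma~\ref{lem:cond} to the $(5\eps,\delta)$-DP output $(\hat p,\tilde\theta)$. At a cost of $2n\delta$ in the expectation of $F$, we may assume that the law of $\D$ given $(\theta,\hat p,\tilde\theta)$ is $5\eps$-regular around $p_\theta$. By Lemma~\ref{lem:reg}(ii), this law is within squared Hellinger distance $e^5\ell_\eps(p_\theta,\hat p)$ of one that is $12\eps$-regular around $\hat p$. Both $\theta$ and $\tilde\theta$ are fixed by the conditioning. Hence \eqref{eq:change} and Lemma~\ref{lem:reg}(iii) give
\begin{equation}\label{eq:H2}
\E F(\vartheta)\le C_1\E g(\vartheta)+4e^5R+2n\delta\qquad\text{for }\vartheta=\theta\text{ and for }\vartheta=\tilde\theta .
\end{equation}
The constant $C_1$ is universal and does not depend on $t$.

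\emph{Step 3: absorption.} We have $\E g(\theta)\le R$. Since $0\le g\le t$, applying \eqref{eq:change} to $g/t$ gives $\E g(\tilde\theta)\le2R+4tH$. Substituting these bounds in \eqref{eq:H2} and \eqref{eq:H1}, we get
\[
H\le(t^{-1}+3C_1+8e^5)R+4n\delta+4C_1tH .
\]
Any fixed $t\le1/(8C_1)$ completes the proof.\qed

\section{Proofs and auxiliary results for Section~\ref{sec:mod}}

\subsection{Two auxiliary inequalities}

\begin{lemma}\label{lem:tri}
For $\eps\in(0,4]$ and densities $p,q,r$, we have $\ell_{2\eps}(p,q)\le C\big(\ell_\eps(p,r)+\ell_\eps(r,q)\big)$.
\end{lemma}
\begin{proof}
It suffices to compare the integrands that define $\Lambda$. By symmetry, consider a point where $p>e^{2\eps}q$. Write $a=\sqrt p$, $b=\sqrt q$ and $c=\sqrt r$, so that $a>e^\eps b$. There are three cases.
\begin{itemize}
\item The point lies in both $\sO_\eps(p,r)$ and $\sO_\eps(r,q)$. Then we use $(a-b)^2\le2(a-c)^2+2(c-b)^2$.
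\item The point is not in $\sO_\eps(p,r)$. Then $c\ge e^{-\eps/2}a>e^{\eps/2}b$, so it lies in $\sO_\eps(r,q)$. Moreover, $a-b\le e^{\eps/2}c-b\le(1+e^{\eps/2})(c-b)$.
\item The point is not in $\sO_\eps(r,q)$. Then $c\le e^{\eps/2}b<e^{-\eps/2}a$, so it lies in $\sO_\eps(p,r)$. Moreover, $c\le\sqrt{ab}\le(a+b)/2$, so $a-b\le2(a-c)$.\qedhere
\end{itemize}
\end{proof}

The next lemma is the reason why no volume factor appears in Theorem~\ref{thm:mod}. For finite reciprocal matrices the inequality is known from the analytic hierarchy process \citep{stein}. Pseudo-posteriors built from bounded pairwise comparisons, in a different form, were studied for robustness by \citet{baraud}.

\begin{lemma}\label{lem:harm}
Let $\sB\subset\Theta$ be measurable, with $\sB\subset\sN(\vartheta)$ for all $\vartheta\in\sB$. Then the weight \eqref{eq:w} satisfies $\int_\sB w_\D\,\dd\lambda\le1$ for every $\D\in\Y^n$.
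\end{lemma}
\begin{proof}
We may assume $\lambda(\sB)>0$. Then $w=w_\D$ is positive and bounded on $\sB$, because $|\log\Gamma_\D|\le n(1+\eps)$. Put $I=\int_\sB w\,\dd\lambda$. For $\vartheta\in\sB$ we have $1/w(\vartheta)\ge\int_\sB\Gamma_\D(\vartheta,\vartheta')\lambda(\dd\vartheta')$. Multiply by $w(\vartheta)^2$, integrate, and symmetrise using \eqref{eq:gamma}. This gives
\[
I\ge\frac12\iint_{\sB\times\sB}\Big(w(\vartheta)^2\,\Gamma_\D(\vartheta,\vartheta')+\frac{w(\vartheta')^2}{\Gamma_\D(\vartheta,\vartheta')}\Big)\lambda(\dd\vartheta)\lambda(\dd\vartheta')\ge I^2,
\]
by the inequality of arithmetic and geometric means. Hence $I\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mod}(i)}\label{app:low}

Let $\A$ be $(\eps,\delta)$-DP. Let $f(\vartheta,\D)$ be the expectation of $\ell_{4\eps}(\vartheta,\A(\D))$ over the randomness of $\A$. If $\dist(\D,\D')\le K$, then Lemma~\ref{lem:tri} and group privacy give
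\[
\ell_{8\eps}(\theta,\theta')\le C\big(f(\theta,\D)+f(\theta',\D)\big)\le Ce^{K\eps}\big(f(\theta,\D)+f(\theta',\D')+n\delta\big).
\]
Integrating against any coupling yields $\omega(8\eps,K)\le Ce^{K\eps}(\E f(\theta,\D)+n\delta)$. We bound $\E f(\theta,\D)$ by Theorem~\ref{thm:nec} and take the infimum over $\A$.\qed

\subsection{Proof of Theorem~\ref{thm:mod}(ii)}\label{app:up}

Write $k=K_{\eps,\delta}/2$ and $\omega=\omega(\eps,2k)$. Then $e^{-\eps k}\le\delta^2/25$.

\emph{Step 1: a typical set.} We use the duality theorem of \citet{kellerer}. Let $P$ be a probability measure on a Polish space, and let $c$ be a bounded Borel function of two variables. The theorem states that the supremum of $\int c$ over couplings of $P$ with itself equals the infimum of $P(f_1)+P(f_2)$. The infimum is over integrable Borel functions with $c(x,x')\le f_1(x)+f_2(x')$ for all $x,x'$.

The cost that defines $\omega$ is symmetric and vanishes on the diagonal. Averaging $f_1$ and $f_2$ therefore gives a function $f\ge0$ with $\E f(\theta,\D)\le\omega+\delta$ and
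\[
\ell_\eps(\vartheta,\vartheta')\le f(\vartheta,\D)+f(\vartheta',\D')\qquad\text{whenever }\dist(\D,\D')\le2k .
\]
By Markov's inequality and inner regularity, there is a compact set $\sG\subset\{f\le t/2\}$ with
\begin{equation}\label{eq:G}
\eta:=\PP\big((\theta,\D)\notin\sG\big)\le3(\omega+\delta)/t .
\end{equation}
With $\min\emptyset=\infty$, define
\[
\sigma_\D(\vartheta)=\min\{\dist(\D,\D'):(\vartheta,\D')\in\sG\},\qquad\sB_\D=\{\vartheta:\sigma_\D(\vartheta)\le k\}.
\]
Distance scores of this kind are standard in conversions from robustness to privacy \citep{dworklei,hopkins,asi}. Compactness of $\sG$ makes $\sigma$ jointly lower semicontinuous, and hence measurable.

Two points of $\sB_\D$ have witnesses in $\sG$ whose datasets are at distance at most $2k$. Their loss is thus at most $t<1$. It follows that $\sB_\D\subset\sN(\vartheta)$ for all $\vartheta\in\sB_\D$. By Lemma~\ref{lem:harm},
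\begin{equation}\label{eq:mass}
\int_{\sB_\D}w_\D\,\dd\lambda\le1\qquad\text{for every }\D\in\Y^n .
\end{equation}

\emph{Step 2: the algorithm and its privacy.} Define
\[
\varphi_\D=e^{-\eps\sigma_\D}\one_{\sB_\D},\qquad\mu_\D=\varphi_\D w_\D\lambda+\delta\lambda,\qquad T_\D=\mu_\D(\Theta).
\]
By \eqref{eq:mass}, $\delta\le T_\D\le1+\delta$. The algorithm $\A$ draws from $\mu_\D/T_\D$.

Let $\dist(\D,\D')\le1$. Then $|\sigma_\D-\sigma_{\D'}|\le1$ wherever these are finite. In particular, $\sigma_\D=k$ on $\sB_\D\setminus\sB_{\D'}$. Hence
\[
\varphi_\D\le e^\eps\varphi_{\D'}+e^{-\eps k}\one_{\sB_\D}.
\]
Also $w_\D\le e^{2\eps}w_{\D'}$ by \eqref{eq:gamma}. With \eqref{eq:mass}, we obtain $\mu_\D(\sB)\le e^{3\eps}\mu_{\D'}(\sB)+e^{-\eps k}$ for all measurable $\sB$. Exchanging the datasets gives $T_{\D'}\le e^{3\eps}T_\D+e^{-\eps k}$. Therefore
\[
P_{\A(\D)}(\sB)\le\frac{e^{3\eps}T_{\D'}P_{\A(\D')}(\sB)+e^{-\eps k}}{T_\D}\le e^{6\eps}P_{\A(\D')}(\sB)+\frac{(e^3+1)e^{-\eps k}}\delta .
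\]
The last term is at most $\delta$, so $\A$ is $(6\eps,\delta)$-DP.

\emph{Step 3: reduction to the weight of the true parameter.} Let
\[
V=\one_\sG(\theta,\D)\Big(\frac{w_\D(\theta)Z_\D}{L_\D(\theta)}\Big)^{1/2},\qquad x=1-\E V .
\]
On $\sG$ we have $\varphi_\D(\theta)=1$, and $\theta$ has law $\pi_\D$ given $\D$. Thus $\E\rho(\pi_\D,P_{\A(\D)})\ge(1+\delta)^{-1/2}\E V$. Moreover, $\E V^2\le1$ by \eqref{eq:mass}. These two facts give
\begin{equation}\label{eq:x}
\E\,h^2(\pi_\D,P_{\A(\D)})\le x+\delta,\qquad\E(V-1)^2\le2x .
\end{equation}
It remains to bound $x$.

For the analysis only, we draw $\theta'$ from $\pi_\D^{p_\theta}$, the censored posterior whose pilot is the true density. If $\lambda(\sN(\theta))=0$, we set $\theta'=\theta$ instead. Almost surely this exception does not occur on $\sG$. Indeed, on $\sG$ we have $\theta\in\sB_\D\subset\sN(\theta)$, and $\PP(\theta\in\sB_\D,\ \lambda(\sB_\D)=0)=0$ because $\pi_\D\ll\lambda$.

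Put $W=W_\D(p_\theta,p_{\theta'})$ and $g=n\Lambda_\eps(\theta,\theta')$, so that $g\le t$. For each fixed $\theta$, the draw $\theta'$ is $(4\eps,0)$-DP. Lemmas~\ref{lem:cond} and~\ref{lem:reg}(iii) therefore give
\begin{equation}\label{eq:W}
|\E W-1|+\E(W-1)^2\le C_2\,\E g,
\end{equation}
where $C_2$ is universal and does not depend on $t$.

On $\sG$, the law $\pi_\D^{p_\theta}$ has $\lambda$-density $w_\D(\theta)\Gamma_\D(\theta,\cdot)$ on $\sN(\theta)$. The ratio of the posterior density to this density at $\theta'$ is
\begin{equation}\label{eq:ratio}
\frac{L_\D(\theta')/Z_\D}{w_\D(\theta)\,\Gamma_\D(\theta,\theta')}=\frac{W^2}{V^2}.
\end{equation}
Given $(\theta,\D)$, this ratio has expectation $\pi_\D(\sN(\theta))\le1$. By Jensen's inequality, $V\ge\E[W\mid\theta,\D]$ on $\sG$. Consequently $\E V\ge\E\min\{W,2\}-2\eta$. Since $\min\{W,2\}\ge W-(W-1)^2$, \eqref{eq:W} yields
\begin{equation}\label{eq:x2}
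x\le C_2\,\E g+2\eta .
\end{equation}

\emph{Step 4: absorption.} Let $\mathcal E$ be the event that $|V-1|\le1/2$ and $W\ge3/4$. On $\mathcal E$ we have $(\theta,\D)\in\sG$, and the ratio \eqref{eq:ratio} is at least $1/4$. Changing the law of $\theta'$ to $\pi_\D$ therefore gives
\[
\E[g\one_{\mathcal E}]\le4\tau(\eps,n)\le4\omega .
\]
By Chebyshev's inequality, \eqref{eq:x} and \eqref{eq:W}, we have $\PP(\mathcal E^c)\le8x+16C_2\E g$. Using $g\le t$ and \eqref{eq:x2}, we find
\[
\E g\le4\omega+t\,(8x+16C_2\E g)\le4\omega+16t\eta+24C_2t\,\E g .
\]
We now fix $t=\min\{1/2,\,1/(8C_1),\,1/(48C_2)\}$. Then $\E g\le8\omega+32t\eta$. Combining this with \eqref{eq:G}, \eqref{eq:x2} and \eqref{eq:x} gives $\E\,h^2(\pi_\D,P_{\A(\D)})\le C(\omega+\delta)$.\qed

\subsection{Proofs of Proposition~\ref{prop:blocks} and Corollary~\ref{cor:avg}}\label{app:blocks}

Choose $2K$ disjoint blocks of $m$ indices. Let $f_j(\theta,\D)$ be the loss $\ell_\eps(p_\theta,\hat p)$ of the estimator run on block $j$, averaged over its internal randomness. If $\dist(\D,\D')\le K$, the two datasets agree on at least $K$ blocks. Applying Lemma~\ref{lem:tri} on each of these blocks gives
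\[
K\,\ell_{2\eps}(\theta,\theta')\le C\sum_{j=1}^{2K}\big(f_j(\theta,\D)+f_j(\theta',\D')\big).
\]
Under any coupling, each of the $4K$ terms has expectation $\E\,\ell_\eps(p_\theta,\hat p)$. This proves the proposition.

For the corollary, take $\hat p=\int p_\vartheta\,\pi_{\D_m}(\dd\vartheta)$. Where $p>e^{2\eps}q$ we have $(\sqrt p-\sqrt q)^2\le p-\sqrt{pq}\le p-e^\eps q$. Hence
\[
\E\Lambda_{2\eps}(p_\theta,\hat p)\le\E\iint\big[(p_\vartheta(y)-e^\eps\hat p(y))_++(\hat p(y)-e^\eps p_\vartheta(y))_+\big]\,\pi_{\D_m}(\dd\vartheta)\,\dd y=\gamma .
\]
The equality holds because, given $\D_m$, the record $y_{m+1}$ has density $\hat p$, and the density of $\pi_{\D_{m+1}}$ with respect to $\pi_{\D_m}$ is $p_\vartheta(y_{m+1})/\hat p(y_{m+1})$. The proposition gives $\omega(4\eps,K_{\eps,\delta})\le Cn\gamma$. We conclude by Theorem~\ref{thm:mod}(ii) at level $4\eps$.\qed

\section{Proofs for Section~\ref{sec:app}}

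\subsection{Proof of Theorem~\ref{thm:reg}}\label{app:reg}

Call $\theta$ \emph{good} if it has the properties in the last sentence of Assumption~\ref{ass:reg}. At a good point, with score $s_\theta$,
\begin{equation}\label{eq:dqm}
\sqrt{p_{\theta+v}}-\sqrt{p_\theta}=\tfrac12\langle v,s_\theta\rangle\sqrt{p_\theta}+o(|v|)\qquad\text{in }L^2 .
\end{equation}

\emph{Sufficiency.} Let $(\sB_j)_{j\ge1}$ be a countable algebra generating the Borel sets of $\Y$. Put $\psi(y)=(2^{-j}\one_{\sB_j}(y))_{j\ge1}\in\ell^2$, $\Psi(\vartheta)=\int\psi\,p_\vartheta$ and $\bar\psi=n^{-1}\sum_i\psi(y_i)$. Draw $\hat\theta$ from the Lebesgue density on $\Theta$ proportional to $\exp(-\sqrt n\,\|\bar\psi-\Psi(\vartheta)\|)$. This is $(2/\sqrt n,0)$-DP, and hence $(\eps_n/5,0)$-DP for large $n$.

Fix a good $\theta$. The map $\Psi$ is continuous and injective. By \eqref{eq:dqm}, it has derivative $v\mapsto\int\psi\,\langle v,s_\theta\rangle p_\theta$ at $\theta$. This derivative is injective because $I_\theta$ is nonsingular. By compactness, $\|\Psi(\vartheta)-\Psi(\theta)\|/|\vartheta-\theta|$ is bounded above and away from zero on $\Theta\setminus\{\theta\}$. Under $p_\theta$, the variable $\sqrt n\,\|\bar\psi-\Psi(\theta)\|$ is tight. It follows that $\sqrt n\,|\hat\theta-\theta|$ is tight.

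Now let $|\vartheta-\theta|\le M/\sqrt n$ for a fixed $M$, and put $\sO=\sO_{\eps_n/5}(\theta,\vartheta)$. By \eqref{eq:out} and \eqref{eq:dqm}, $\int_\sO p_\theta=O(1/(n\eps_n^2))\to0$. Using \eqref{eq:dqm} again,
\[
n\Lambda_{\eps_n/5}(\theta,\vartheta)\le\frac{M^2}2\int_\sO|s_\theta|^2p_\theta+o(1)\longrightarrow0,
\]
uniformly in such $\vartheta$. Bounded convergence gives $\E\,\ell_{\eps_n/5}(\theta,\hat\theta)\to0$. By Corollary~\ref{cor:equiv}, $\sH(\eps_n,0)\to0$.

\emph{Necessity.} Suppose that $\sH(\eps_n,\delta_n)\to0$ and that $n\eps_n^2$ is bounded along a subsequence, to which we restrict. Theorem~\ref{thm:nec} gives estimators $\hat\theta$ with $\E\,\ell_{4\eps_n}(\theta,\hat\theta)\to0$. For all densities $p,q$,
\[
2h^2(p,q)\le\Lambda_{4\eps}(p,q)+(e^{2\eps}-1)^2 .
\]
Hence there is $M$ such that $e_n(\theta)=\PP(nh^2(p_\theta,p_{\hat\theta})>M\mid\theta)$ satisfies $\int e_n\,\dd\lambda\to0$. Set $e_n=0$ outside $\Theta$.

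By \eqref{eq:dqm}, $nh^2(p_\theta,p_{\theta+v/\sqrt n})\to v^\top I_\theta v/8$ at good points. Choose $v$ such that this limit exceeds $4M$ on a set of good points of positive prior mass. For $\theta$ in this set and large $n$, the Hellinger balls of radius $\sqrt{M/n}$ around $p_\theta$ and $p_{\theta+v/\sqrt n}$ are disjoint. Le Cam's two-point bound then gives
\[
e_n(\theta)+e_n(\theta+v/\sqrt n)\ge\tfrac12\rho(p_\theta,p_{\theta+v/\sqrt n})^{2n}\longrightarrow\tfrac12e^{-v^\top I_\theta v/4}.
\]
The $\lambda$-integral of the left side tends to zero, because translation is continuous in $L^1(\R^d)$. This contradicts Fatou's lemma.\qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Let $|\theta-\theta'|=a$. Under $p_\theta$, the variable $X=\log(p_\theta/p_{\theta'})$ has law $\mathcal N(a^2/2,a^2)$. By symmetry, for every $\kappa>0$,
\begin{equation}\label{eq:gl}
2(1-e^{-\kappa/2})^2\,\PP(X>\kappa)\le\Lambda_\kappa(\theta,\theta')\le2\,\PP(X>\kappa).
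\end{equation}

(i) Put $d_*=s\log(ed/s)$, $\kappa=\eps/6$ and $K=K_{\kappa,\delta}$. Then $K\le C\eps^{-1}\log(1/\delta)$, and $K\le n/2$ if $C_0$ is large. Let $\|x\|_*$ be the largest Euclidean norm of $\min\{2s,d\}$ coordinates of $x$. Gaussian concentration and a union bound over supports show that, for an index set $T$ and $u\ge0$,
\[
\Big\|\sum_{i\in T}(y_i-\theta)\Big\|_*\le C\sqrt{|T|(d_*+u)}\qquad\text{with probability at least }1-e^{-u}.
\]
Apply this to $T=\{1,\dots,n\}$ with $u=\log(1/\alpha)$. Apply it also to every $T$ of size $K$ with $u=K\log n+\log(1/\alpha)$. With probability at least $1-2\alpha$, the mean of every $n-K$ records is then within $a_0/2$ of $\theta$ in $\|\cdot\|_*$, where
\[
a_0^2=C\Big(\frac{d_*+\log(1/\alpha)}n+\frac{K^2\log n}{n^2}\Big)\le\frac{\kappa^2}{8\log(n/\alpha)} .
\]
The last inequality follows from the hypothesis when $C_0$ is large.

Suppose two copies of the model both lie in this event and $\dist(\D,\D')\le K$. They share $n-K$ records, so $|\theta-\theta'|=\|\theta-\theta'\|_*\le a_0$. Since $a_0^2\le\kappa$, \eqref{eq:gl} gives
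\[
n\Lambda_\kappa(\theta,\theta')\le2n\exp\big(-\kappa^2/(8a_0^2)\big)\le2\alpha .
\]
Hence $\omega(\kappa,K)\le6\alpha$, and Theorem~\ref{thm:mod}(ii) applies.

(ii) Since $\sH$ is nonincreasing in $\eps$, we may assume $n\eps^2=(d\log d)/128$. Two posterior draws differ by a $\mathcal N(0,2I_d/(n+1))$ vector. Its norm is at least $\sqrt{d/n}$ with probability at least $\PP(\chi^2_d\ge d)\ge1/C$. On this event, \eqref{eq:gl} gives
\[
n\Lambda_{8\eps}(\theta_1,\theta_2)\ge\frac{d\log d}C\;\PP\Big(\mathcal N(0,1)>\sqrt{\tfrac12\log d}\Big).
\]
The Gaussian tail is at least $d^{-1/2}/C$, so the right side is at least $1/C$. Thus $\omega(8\eps,0)\ge1/C$, and Theorem~\ref{thm:mod}(i) completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:holder}}\label{app:holder}

Put $a_n=(\log n/n)^{\beta/(2\beta+1)}$, and split $[0,1]$ into $k=\lceil(n/\log n)^{1/(2\beta+1)}\rceil$ equal bins. Add independent Laplace noise of scale $10/\eps$ to each count. This is $(\eps/5,0)$-DP. Let $\tilde p$ be the resulting histogram.

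The bias of $\tilde p$ is at most $Mk^{-\beta}$, and $p_\theta\le1+M$. Bernstein's inequality, the Laplace tail bound and a union bound over the bins give, with probability at least $1-1/n$,
\[
\|\tilde p-p_\theta\|_\infty\le C''\Big(k^{-\beta}+\sqrt{\frac{k\log n}n}+\frac{k\log n}{n\eps}\Big)\le C'''\Big(a_n+\frac{a_n^2}\eps\Big).
\]
Here $C''$ and $C'''$ depend only on $\beta$ and $M$. If $\eps\ge C'a_n$ with $C'$ large, the right side is at most $b\eps/20$.

Let $\hat p$ be the normalised positive part of $\tilde p$, or the uniform density if that part vanishes. On the event above, $|\log(\hat p/p_\theta)|\le\eps/5$ everywhere, so $\Lambda_{\eps/5}(p_\theta,\hat p)=0$. Therefore $\sR(\eps/5,0)\le1/n$, and Corollary~\ref{cor:equiv} gives the result.\qed

\end{document}
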